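\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{A Short Proof of the Convergence Rate of Stochastic Incremental ADMM for Decentralized Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic incremental alternating direction method of multipliers (sI-ADMM) trains a common model over a network while using one link per iteration. The main theorem of Chen, Ye, Xiao, Skoglund and Poor bounds its averaged objective and consensus error by $O(1/\sqrt{k})$ after $k$ iterations. We give a short, self-contained proof of this rate. One tour of the network is exactly one step of a stochastic approximation with a deterministic matrix gain, so a quadratic Lyapunov function and summation by parts suffice. The proof needs no bounded domain, no gradient bound and none of the original restrictions on the parameters. Its leading constant is $\delta^2/(c_\tau M)$, where $\delta^2/M$ bounds the mini-batch variance and $c_\tau\sqrt{k}$ is the proximal weight. The original inequality follows as printed if $c_\tau\ge1$ or the mini-batch is large enough. In all cases it follows once its variance term is divided by $c_\tau$. An example shows that a correction is unavoidable: the printed constant is false for some admissible parameters.
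\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata} gathered by sensors, vehicles and mobile devices are often too large or too sensitive to be moved to one place. The $N$ agents that hold them must then cooperate to solve
\begin{equation}\label{problem}
\min_x\ \sum_{i=1}^N f_i(x),
\end{equation}
where the loss $f_i:\mathbb{R}^{p\times d}\to\mathbb{R}$ is known only to agent $i$.

Incremental versions of the alternating direction method of multipliers (ADMM) save communication by passing a single token among the agents. In \cite{walkman} the token follows a random walk, and in \cite{ye} it follows a Hamiltonian cycle. In \cite{chen}, Chen \emph{et al.} combined the cyclic scheme with linearized stochastic updates of the kind used in \cite{ouyang}. They called the result sI-ADMM, and protected it against slow edge nodes by gradient coding \cite{tandon}. Their main result \cite[Theorem 2]{chen} is an $O(1/\sqrt{k})$ rate. Its proof estimates eight terms of a single iteration separately, with eight auxiliary constants and four iteration-dependent parameters in Young's inequality. We know of no other proof. The later analysis in \cite{asi} treats constant parameters and a different quantity, the gradient of the augmented Lagrangian.

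Our argument draws on another line of work. Viewing a pass of an incremental method as a perturbed full step is standard \cite{bt}. Continuous-time limits of ADMM and stochastic ADMM were derived in \cite{franca,zhou}, and a distributed primal-dual method was analyzed by stochastic approximation in \cite{lei}. The Lyapunov function below is adapted from Qu and Li \cite{qu}, who used a primal-dual cross term to prove exponential stability of saddle-point dynamics. The induction for the mean square error goes back to Chung \cite{chung}, and the treatment of averages by summation by parts is familiar from Polyak--Juditsky averaging \cite{pj}. We borrow these ideas, but prove everything that we use.

The contributions of this paper are the following.
\begin{itemize}
\item We write a full cycle of sI-ADMM as one stochastic approximation step. All terms caused by the updating order are absorbed into a deterministic matrix, and none has to be estimated separately.
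\item We deduce the $O(1/\sqrt{k})$ rate for the algorithm and error measure of \cite{chen}, under weaker hypotheses. Three of the four terms in the original constant turn out to be unnecessary.
\item We show that the fourth term, the variance term, cannot be kept as printed on the whole parameter range of \cite{chen}. The proof of the rate does not depend on this example.
\end{itemize}

Sections \ref{model} and \ref{algorithm} recall the problem and the algorithm. Section \ref{analysis} states the results, and Section \ref{conclusion} concludes. Appendix \ref{proof} contains the entire proof of the rate, and Appendix \ref{example} contains the example.

\subsection*{Notation}
Matrices are treated as vectors, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Linear maps carry the operator norm. For a vector $u$ with one block per agent, $(u)_i$ is the block of agent $i$. The orthogonal projection $Q$ replaces every block by the mean of the $N$ blocks, and $P=I-Q$. Constants in $O(\cdot)$ may depend on the problem and on the parameters of the algorithm, but not on the counters $k,m,T$ or on the weight $\beta$ introduced below.

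\section{System Model and Problem Formulation}\label{model}
The agents $1,\dots,N$ are the vertices of a communication graph. Each keeps a local copy $x_i$ of the model and obtains mini-batch gradients from its own edge computing nodes. With a global variable $z$, problem \eqref{problem} becomes
\begin{equation}
\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad z-x_i=0\ \text{ for all } i.
\end{equation}
The multiplier of the $i$-th constraint is $y_i$, and $x^*$ is the solution of \eqref{problem}. The statement in \cite{chen} also refers to a domain $\mathcal X\ni x^*$ of diameter $D_{\mathcal X}$. We use $\mathcal X$ only to compare constants.

\section{The Stochastic Incremental ADMM Algorithm}\label{algorithm}
Fix $\rho,c_\tau,c_\gamma>0$, and let $\tau^k=c_\tau\sqrt{k}$ and $\gamma^k=c_\gamma/\sqrt{k}$. The algorithm of \cite{chen} starts from $x_i^1=y_i^1=z^1=0$. Write $k=mN+i$, with cycle index $m\ge0$ and $1\le i\le N$. At iteration $k$, agent $i$ receives the token $z^k$ and a mini-batch gradient
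\[
G^k=\frac1M\sum_{l=1}^M\nabla F_i(x_i^k;\xi_{i,l}^k).
\]
It then computes
\begin{subequations}\label{updates}
\begin{align}
x_i^{k+1}&=\arg\min_x\Big\{\langle G^k,x-x_i^k\rangle+\langle y_i^k,z^k-x\rangle\notag\\
&\qquad\qquad+\frac\rho2\|z^k-x\|^2+\frac{\tau^k}2\|x-x_i^k\|^2\Big\},\label{xup}\\
y_i^{k+1}&=y_i^k+\rho\gamma^k(z^k-x_i^{k+1}),\label{yup}\\
z^{k+1}&=z^k+\frac1N\Big[x_i^{k+1}-x_i^k-\frac{y_i^{k+1}-y_i^k}{\rho}\Big].\label{zup}
\end{align}
\end{subequations}
The variables of the other agents do not change. As in \cite{chen}, the minimization in \eqref{xup} is unconstrained. The coded variant, csI-ADMM, differs only in how the edge nodes deliver $G^k$.

\section{Algorithm Analyses}\label{analysis}
We first state the convergence rate and compare it with the original statement. We then record its consequences for communication and for straggling nodes.

\subsection{Convergence Analysis}
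The following hypotheses are all among those of \cite[Theorem 2]{chen}.

\begin{assumption}[Connectivity]\label{first}
The graph has a Hamiltonian cycle, labeled $1\to2\to\dots\to N\to1$.
\end{assumption}

\begin{assumption}[Lipschitz continuous gradient]
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Unbiased estimation]
Mini-batches are drawn afresh. Given the history before iteration $k=mN+i$, the mean of $G^k$ is $\nabla f_i(x_i^k)$.
\end{assumption}

\begin{assumption}[Bounded variance]
For $k=mN+i$, we have $\E\|G^k-\nabla f_i(x_i^k)\|^2\le\delta^2/M$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{last}
Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

For $\beta>0$, and with $k=mN+i$ in the sums, the error after $T$ cycles is
\begin{align}
\Err_T={}&\frac1{TN}\sum_{m=0}^{T-1}\sum_{i=1}^N\E\big[f_i(x_i^{k+1})-f_i(x^*)\big]\notag\\
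&+\beta\,\E\Big\|\frac1{TN}\sum_{m=0}^{T-1}\sum_{i=1}^N(z^k-x_i^{k+1})\Big\|.
\end{align}
Chen \emph{et al.} assume in addition that $\|\nabla f_i\|^2\le\phi$ on $\mathcal X$ and that
\begin{equation}\label{range}
\mu>3\rho,\quad c_\tau>\frac2{N(N+1)},\quad\frac1{\mu-3\rho}<c_\gamma<\frac1\rho.
\end{equation}
Their theorem asserts that, for all sufficiently large $T$,
\begin{equation}\label{printed}
\Err_T\le\frac{\Gamma}{\sqrt{TN}},\quad
\Gamma=\frac{c_\tau ND_{\mathcal X}^2}2+\frac{2N\beta^2}{\rho c_\gamma}+2\phi+\frac{\delta^2}M.
\end{equation}

\begin{theorem}[Convergence rate]\label{main}
Let Assumptions \ref{first}--\ref{last} hold, and let $\rho,c_\tau,c_\gamma>0$ be arbitrary. There is a constant $C$ such that, for all $T\ge1$ and $\beta>0$,
\begin{equation}\label{rate}
\Err_T\le\frac{\delta^2}{c_\tau M\sqrt{TN}}+\frac{C(1+\beta)}{T^{3/4}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
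See Appendix \ref{proof}.
\end{IEEEproof}

\begin{corollary}[The original bound]\label{original}
Under the same assumptions, \eqref{printed} holds for all sufficiently large $T$ whenever $\delta^2/(c_\tau M)<\Gamma$. This includes the case $c_\tau\ge1$ and the case $2c_\tau\phi M\ge\delta^2$. If the last term of $\Gamma$ is replaced by $\delta^2/(c_\tau M)$, the conclusion holds for all parameters.
\end{corollary}
\begin{IEEEproof}
By \eqref{rate}, $\limsup_T\sqrt{TN}\,\Err_T\le\delta^2/(c_\tau M)$. In each case the constant in \eqref{printed} is strictly larger, because $2N\beta^2/(\rho c_\gamma)>0$.
\end{IEEEproof}

As in \cite{chen}, the threshold for $T$ is not explicit. Corollary \ref{original} does not give the uncorrected constant on all of \eqref{range}. No proof can do so, even if the iterates are assumed to stay in $\mathcal X$.

\begin{theorem}[Necessity of a correction]\label{false}
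There is an instance that satisfies all hypotheses of \cite[Theorem 2]{chen}, in which all $x_i^k$ and $z^k$ lie in $\mathcal X$ on every sample path, and for which
\begin{equation}\label{lower}
\liminf_{T\to\infty}\sqrt{TN}\,\Err_T\ \ge\ \frac9{20}\cdot\frac{\delta^2}{c_\tau M}\ >\ \Gamma.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{example}.
\end{IEEEproof}

\begin{remark}
By \eqref{lower}, the leading constant in \eqref{rate} is attained up to the factor $9/20$. The dependence on $1/c_\tau$ is lost in step (a) of the proof of \cite[Lemma 1]{chen}. That step treats $\E\langle x_i^{k+1}-x^*,\nabla f_i(x_i^k)-G^k\rangle$ as zero. Since $x_i^{k+1}$ depends on $G^k$, its value is $\E\|G^k-\nabla f_i(x_i^k)\|^2/(\rho+\tau^k)$.
\end{remark}

\subsection{Communication Analysis}
\begin{corollary}[Communication cost]
For a fixed instance and fixed $\beta$, sI-ADMM reaches $\Err_T\le\upsilon$ with $O(1/\upsilon^2)$ token transmissions as $\upsilon\to0$.
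\end{corollary}
\begin{IEEEproof}
The first $T$ cycles use $TN$ transmissions, and $\sqrt{TN}\,\Err_T$ is bounded above by Theorem \ref{main}.
\end{IEEEproof}

\subsection{The Impact of Straggling Nodes}
In the model of \cite{chen}, tolerating $S$ stragglers per agent reduces the decoded mini-batch to $M/(S+1)$ samples and leaves \eqref{updates} unchanged. Theorem \ref{main} therefore covers csI-ADMM, with leading term $(S+1)\delta^2/(c_\tau M\sqrt{TN})$.

\section{Conclusion}\label{conclusion}
Observed once per cycle, sI-ADMM is a stochastic approximation of a stable primal-dual system. This gives its $O(1/\sqrt{k})$ rate by a short argument, for all positive $\rho$, $c_\tau$ and $c_\gamma$. Only the gradient noise enters the leading term of the bound, and the example shows that its factor $1/c_\tau$ cannot be dropped.

\begin{thebibliography}{99}
\bibitem{walkman} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, ``Walkman: A communication-efficient random-walk algorithm for decentralized optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 68, pp. 2513--2528, 2020.

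\bibitem{ye} Y. Ye, H. Chen, M. Xiao, M. Skoglund, and H. V. Poor, ``Privacy-preserving incremental ADMM for decentralized consensus optimization,'' arXiv:2003.10615, 2020.

\bibitem{chen} H. Chen, Y. Ye, M. Xiao, M. Skoglund, and H. V. Poor, ``Coded stochastic ADMM for decentralized consensus optimization with edge computing,'' arXiv:2010.00914, 2020. All comparisons refer to this version.

\bibitem{ouyang} H. Ouyang, N. He, L. Tran, and A. Gray, ``Stochastic alternating direction method of multipliers,'' in \emph{Proc. ICML}, 2013, pp. 80--88.

\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017, pp. 3368--3376.

\bibitem{asi} W. Lei, Y. Ye, M. Xiao, M. Skoglund, and Z. Han, ``Adaptive stochastic ADMM for decentralized reinforcement learning in edge industrial IoT,'' arXiv:2107.00481, 2021.

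\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol. 10, no. 3, pp. 627--642, 2000.

\bibitem{franca} G. Fran\c{c}a, D. P. Robinson, and R. Vidal, ``ADMM and accelerated ADMM as continuous dynamical systems,'' arXiv:1805.06579, 2018.

\bibitem{zhou} X. Zhou, H. Yuan, C. J. Li, and Q. Sun, ``Stochastic modified equations for continuous limit of stochastic ADMM,'' arXiv:2003.03532, 2020.

\bibitem{lei} J. Lei, H.-F. Chen, and H.-T. Fang, ``Asymptotic properties of primal-dual algorithm for distributed stochastic optimization over random networks with imperfect communications,'' \emph{SIAM J. Control Optim.}, vol. 56, no. 3, pp. 2159--2188, 2018.

\bibitem{qu} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' arXiv:1803.01825, 2018.

\bibitem{chung} K. L. Chung, ``On a stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol. 25, no. 3, pp. 463--483, 1954.

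\bibitem{pj} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol. 30, no. 4, pp. 838--855, 1992.
\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{main}}\label{proof}
Let $y^*$ have blocks $y_i^*=\nabla f_i(x^*)$. Optimality of $x^*$ means $Qy^*=0$. For $k=mN+i$, define
\begin{align*}
(u_m)_i&=x_i^k-x^*, & (r_m)_i&=z^k-x_i^{k+1},\\
(v_m)_i&=y_i^k-y_i^*, & (e_m)_i&=G^k-\nabla f_i(x_i^k).
\end{align*}
Each agent moves once per cycle, so $w_m=(u_m,v_m)$ is the state at the start of cycle $m$. Hence $\E[e_m\mid w_m]=0$ and $\E\|e_m\|^2\le N\delta^2/M$. Each update is Lipschitz in the state and the noise, so $\E\|w_m\|^2<\infty$.

Put $h_m=1/\sqrt{(m+1)N}$ and $n_m=(e_m/c_\tau,0)$. For $w=(u,v)$, let
\begin{align*}
(g(u))_i&=\nabla f_i(x^*+(u)_i)-y_i^*,\\
s(w)&=Q(u-v/\rho)-u,\\
b(w)&=\big(c_\tau^{-1}[v-g(u)+\rho s(w)],\ \rho c_\gamma s(w)\big),\\
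B(u)&=\textstyle\sum_i[f_i(x^*+(u)_i)-f_i(x^*)]-\langle y^*,u\rangle.
\end{align*}
Here $s$ is the consensus residual of the state $w$, and $b$ will be its drift. We have $\|g(u)\|\le L\|u\|$, and $B\ge0$ by convexity.

\begin{lemma}[One cycle is one step]\label{cycle}
For large $m$ there are deterministic matrices $A_m=h_mI+O(h_m^2)$, depending only on $m,N,\rho,c_\tau,c_\gamma$, such that
\begin{equation}\label{step}
w_{m+1}=w_m+A_m\big(b(w_m)-n_m\big).
\end{equation}
Consequently, every fixed quadratic form $U$ satisfies
\begin{align}
\E U(w_{m+1})={}&\E U(w_m)+h_m\E\langle\nabla U(w_m),b(w_m)\rangle\notag\\
&+h_m^2\E U(n_m)+O\big(h_m^2\E\|w_m\|^2+h_m^3\big).\label{expand}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $k=mN+i$, the optimality condition of \eqref{xup} and the update \eqref{yup} read
\begin{align}
\sqrt{k}\,(u_{m+1}-u_m)_i&=c_\tau^{-1}\big(v_m-g(u_m)-e_m+\rho r_m\big)_i,\label{du}\\
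\sqrt{k}\,(v_{m+1}-v_m)_i&=\rho c_\gamma(r_m)_i.\label{dv}
\end{align}
By \eqref{zup}, $z^k=\frac1N\sum_j(x_j^k-y_j^k/\rho)$. Before iteration $k$, exactly the agents $j<i$ have moved in cycle $m$. Therefore
\begin{equation}\label{lag}
r_m=s(w_m)+\Lambda(w_{m+1}-w_m),
\end{equation}
where $\Lambda$ is the fixed linear map
\[
(\Lambda(u,v))_i=\frac1N\sum_{j<i}(u-v/\rho)_j-(u)_i.
\]
Substitute \eqref{lag} into \eqref{du} and \eqref{dv}, and move all increments to the left. Since $|\sqrt{k}-h_m^{-1}|\le\sqrt N$, the result has the form
\[
(h_m^{-1}I+\Lambda_m)(w_{m+1}-w_m)=b(w_m)-n_m,
\]
with deterministic, uniformly bounded matrices $\Lambda_m$. For large $m$ we may take $A_m=h_m(I+h_m\Lambda_m)^{-1}$, which gives \eqref{step}.

Because $A_m$ is deterministic and $\E[n_m\mid w_m]=0$,
\[
\E U(w_{m+1})=\E U\big(w_m+A_mb(w_m)\big)+\E U(A_mn_m).
\]
Expanding and using $\|b(w)\|=O(\|w\|)$ gives \eqref{expand}.
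\end{IEEEproof}

\begin{lemma}[Lyapunov function]\label{lyapunov}
There are $\epsilon,c>0$ such that
\[
W(w)=\frac{c_\tau}2\|u\|^2+\frac1{2\rho c_\gamma}\|v\|^2-\epsilon c_\tau\langle u,v\rangle
\]
is positive definite and, for all $w$,
\[
\langle\nabla W(w),b(w)\rangle\le-B(u)-2cW(w).
\]
\end{lemma}
\begin{IEEEproof}
Write $g=g(u)$, $s=s(w)$ and $\kappa=\rho c_\tau c_\gamma$. The vectors $u+s=Q(u-v/\rho)$ and $v+\rho s=P(v-\rho u)$ are orthogonal. Thus $\langle u,v+\rho s\rangle+\langle v,s\rangle=-\rho\|s\|^2$, and
\begin{align*}
\langle\nabla W,b\rangle
&=\langle u-\epsilon v,\,v-g+\rho s\rangle+\langle v-\epsilon\kappa u,\,s\rangle\\
&=-\langle u,g\rangle-\rho\|s\|^2-\epsilon\|v\|^2\\
&\quad+\epsilon\big[\langle v,g-\rho s\rangle-\kappa\langle u,s\rangle\big].
\end{align*}
Strong convexity gives $\langle u,g\rangle\ge B(u)+\frac\mu2\|u\|^2$. The square bracket is at most
\[
\tfrac12\|v\|^2+(L^2+\kappa)\|u\|^2+(\rho^2+\kappa)\|s\|^2.
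\]
So for small $\epsilon$, the form $W$ is positive definite and
\[
\langle\nabla W,b\rangle\le-B(u)-\frac\mu4\|u\|^2-\frac\epsilon2\|v\|^2.
\]
Any sufficiently small $c$ now works.
\end{IEEEproof}

We can now prove the theorem. Since $x_i^{k+1}=x^*+(u_{m+1})_i$,
\begin{align}
TN\,\Err_T={}&\sum_{m=1}^T\E B(u_m)+\sum_{m=1}^T\E\langle y^*,u_m\rangle\notag\\
&+\beta\,\E\Big\|\sum_{i=1}^N\sum_{m=0}^{T-1}(r_m)_i\Big\|.\label{split}
\end{align}

\emph{Step 1: the state tends to zero.} Let $a_m=\E W(w_m)$. Apply \eqref{expand} to $W$, and use Lemma \ref{lyapunov} and $W(n_m)=\|e_m\|^2/(2c_\tau)$. For large $m$ the error $O(h_m^2\E\|w_m\|^2)$ is at most $ch_ma_m$, so
\begin{equation}\label{key}
a_{m+1}+h_m\E B(u_m)\le(1-ch_m)a_m+\frac{N\delta^2h_m^2}{2c_\tau M}+O(h_m^3).
\end{equation}
Note that $h_m-h_{m+1}=O(h_m^3)$. Hence there are $m_0$ and $C_1$ such that, for $m\ge m_0$, we have $ch_m\le1$, $h_m-\frac c2h_m^2\le h_{m+1}$ and $a_{m+1}\le(1-ch_m)a_m+C_1h_m^2$. Let $C_2=\max\{2C_1/c,\ a_{m_0}/h_{m_0}\}$. If $m\ge m_0$ and $a_m\le C_2h_m$, then
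\[
a_{m+1}\le C_2\big(h_m-\tfrac c2h_m^2\big)\le C_2h_{m+1}.
\]
By induction,
\begin{equation}\label{mse}
a_m=O(h_m),\qquad\E\|w_m\|^2=O(h_m).
\end{equation}

\emph{Step 2: summation by parts.} Fix $i$ and let $t_m=\sqrt{mN+i}$, so that $t_m=1/h_m$ when $i=N$. For any random vectors $q_m$,
\begin{align*}
\sum_{m=0}^{T-1}t_m(q_{m+1}-q_m)={}&t_{T-1}q_T-t_0q_0\\
&-\sum_{m=1}^{T-1}(t_m-t_{m-1})q_m.
\end{align*}
Since $t_m-t_{m-1}=O(m^{-1/2})$, the bound $\E\|q_m\|=O(h_m^{1/2})$ implies
\begin{equation}\label{abel}
\E\Big\|\sum_{m=0}^{T-1}t_m(q_{m+1}-q_m)\Big\|=O(T^{1/4}).
\end{equation}
By \eqref{mse}, this applies to $q_m=a_m$ and to $q_m=(v_m)_i$.

\emph{Step 3: the three terms of \eqref{split}.} Divide \eqref{key} by $h_m$, drop $-ca_m$, and sum. The finitely many initial terms contribute $O(1)$. Using \eqref{abel} for $a_m$, together with $\sum_{m=1}^Th_m\le2\sqrt{T/N}$ and $\sum_{m=1}^Th_m^2\le\log(T+1)$, we get
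\begin{equation}\label{gap}
\sum_{m=1}^T\E B(u_m)\le\frac{\delta^2}{c_\tau M}\sqrt{TN}+O(T^{1/4}).
\end{equation}
Next, \eqref{dv} and \eqref{abel} for $(v_m)_i$ give
\begin{equation}\label{residual}
\E\Big\|\sum_{m=0}^{T-1}r_m\Big\|=O(T^{1/4}),
\end{equation}
so the last term of \eqref{split} is $O(\beta T^{1/4})$. Finally, $y^*$ is orthogonal to $u+s(w)=Q(u-v/\rho)$. Summing \eqref{lag} therefore yields
\[
\sum_{m=1}^T\langle y^*,u_m\rangle=\Big\langle y^*,\ \Lambda(w_{T+1}-w_1)-\sum_{m=1}^Tr_m\Big\rangle,
\]
whose expectation is $O(T^{1/4})$ by \eqref{mse} and \eqref{residual}. Adding the three bounds and dividing by $TN$ proves \eqref{rate}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{false}}\label{example}
We keep the notation of Appendix \ref{proof}. Take a ring of $N=2000$ agents with scalar variables, and let
\[
M=\rho=\beta=1,\qquad c_\gamma=\tfrac12,\qquad 2/N^2<c_\tau<3/N^2.
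\]
Let $\xi$ be uniform on $\{-1,1\}$, and set
\[
F_i(x;\xi)=\frac92(x-\theta)^2+\xi\int_0^x\psi(t)\,dt.
\]
The value of $c_\tau$, the number $\theta>0$ and the smooth function $\psi:\mathbb R\to[0,1]$ are chosen below. For every choice, $f_i(x)=\frac92(x-\theta)^2$ is nonnegative and coercive, $x^*=\theta$ and $y^*=0$. Assumptions \ref{first}--\ref{last} and \eqref{range} hold with $\mu=L=9$ and $\delta=1$.

Put $R=\sqrt N$ and $\mathcal X=[\theta-R,\theta+R]$. Then $D_{\mathcal X}^2=4N$, $\phi=81N$, and
\[
\Gamma=2c_\tau N^2+166N+1<167N<300N<\frac9{20c_\tau}.
\]
This is the second inequality in \eqref{lower}. Steps 1 and 2 keep the iterates in $\mathcal X$, and Step 3 proves the first inequality.

\emph{Step 1: a set that late cycles cannot leave.} Let $H=9I+P$ and $\omega=Pv-Hu$. Since $10Pu=P(v-\omega)$,
\[
b(w)=\big(\omega/c_\tau,\ -\tfrac1{20}P(v-\omega)-\tfrac12Qv\big).
\]
The set $\Omega=\{w:\|\omega\|\le2R,\ \|v\|\le3R\}$ is a neighborhood of $0$ on which $\|u\|\le5R/9$. Suppose that $w_m\in\Omega$ with $m$ large, and write $h=h_m$. We always have $\|e_m\|\le R$, so \eqref{step} gives
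\begin{align*}
v_{m+1}&=\big(I-\tfrac h{20}P-\tfrac h2Q\big)v_m+\tfrac h{20}P\omega_m+O(h^2),\\
\omega_{m+1}&=\big(I-\tfrac h{c_\tau}H\big)\omega_m+\tfrac h{c_\tau}He_m\\
&\quad-\tfrac h{20}P(v_m-\omega_m)+O(h^2).
\end{align*}
The errors are uniform in $\theta$, $\psi$ and the samples. The eigenvalues of $H$ are $9$ and $10$, so for $h\le c_\tau/10$,
\begin{align*}
\|v_{m+1}\|&\le3R-\tfrac1{20}Rh+O(h^2),\\
\|\omega_{m+1}\|&\le2R-\big(\tfrac8{c_\tau}-\tfrac14\big)Rh+O(h^2).
\end{align*}
Thus there is $m_1$, independent of $\theta$ and $\psi$, such that $w_m\in\Omega$ implies $w_{m+1}\in\Omega$ for all $m\ge m_1$.

\emph{Step 2: the early cycles.} Consider the noiseless run, with $\psi=0$. Its states are proportional to $\theta$. Each ratio $(x_i^k-\theta)/\theta$ is a rational function of $c_\tau$. It tends to $-1$ as $c_\tau\to\infty$, since in that limit all variables stay at zero, and so it has finitely many zeros. Fix $c_\tau\in(2/N^2,3/N^2)$ outside the countable set of all these zeros. Then no noiseless iterate $x_i^k$ equals $\theta$.

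Choose $\theta>0$ so small that the noiseless states $w_0,\dots,w_{m_1}$ lie in $\Omega$. Choose $\psi$ equal to $1$ near $\theta$ and equal to $0$ at the finitely many points $\theta+(u_m)_i$, $m\le m_1$, of the noiseless run. The actual run then agrees with the noiseless one up to $w_{m_1}$. By Step 1 it stays in $\Omega$ forever. Hence every $x_i^k$ lies in $\mathcal X$. So does every $z^k$, because during cycle $m$,
\[
|z^k-\theta|\le\frac{\|u_m\|+\|u_{m+1}\|+\|v_m\|+\|v_{m+1}\|}{\sqrt N}\le8<R.
\]

\emph{Step 3: the lower bound.} Since $\psi=1$ near $\theta$, \eqref{mse} and Chebyshev's inequality give $\E\|e_m\|^2=N-O(h_m)$. The quadratic form $U(w)=\frac{c_\tau}2\|u\|^2+\|Pv\|^2$ satisfies
\[
\langle\nabla U,b\rangle=\langle u,Pv-Hu\rangle-\langle Pv,Pu\rangle\ge-10\|u\|^2.
\]
By \eqref{expand} and \eqref{mse}, for large $m$,
\[
10\,\E\|u_m\|^2\ge\frac{Nh_m}{2c_\tau}-\frac{\E U(w_{m+1})-\E U(w_m)}{h_m}-O(h_m^2).
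\]
Sum over $m$, using \eqref{abel} for $q_m=\E U(w_m)$ and $\sum_{m=1}^Th_m=2\sqrt{T/N}-O(1)$. Together with \eqref{split}, this gives
\[
TN\,\Err_T\ge\frac92\sum_{m=1}^T\E\|u_m\|^2\ge\frac9{20c_\tau}\sqrt{TN}-O(T^{1/4}),
\]
which proves \eqref{lower}.\hfill$\blacksquare$

\end{document}
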